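\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ex}{\mathbf{E}}

\begin{document}

\title{Identification of Probabilities by a Sum of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can a learner that sees only examples find the exact probabilistic model behind them? Vit\'anyi and Chater showed that a probability mass function, given by a program from a computably enumerable or co-computably enumerable set, can almost surely be identified in the limit from i.i.d.\ data. We give a simpler proof of this theorem in its full generality. Each candidate is charged its total squared distance from the observed frequencies at sample sizes $2,4,8,\ldots\,$. The total of the true candidate has mean at most $1$, and no two distinct distributions can both have a finite total. A search by enumeration then finds the true one. The only probabilistic estimate is the variance of a binomial variable, and infinite supports need no extra work. We also derive the companion results on Markov chains and on computable measures.

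\medskip\noindent
Keywords: learning, identification in the limit, computable probability, squared error, Markov chain, typicality
\end{abstract}

\section{Introduction}

Probabilistic theories of perception and language treat learning as the recovery of a distribution from a sample. Such theories presuppose that recovery is possible, at least for an algorithm with unlimited time and data. Vit\'anyi and Chater \cite{VC17} proved that it is, for wide classes of computable distributions. The purpose of this paper is to show how little mathematics their conclusion requires.

\subsection{Background: Error or fluctuation?}

Gold \cite{Go67} showed that positive examples, presented in an arbitrary order, do not suffice to identify even the regular languages. Random examples carry more information, because they come with frequencies. But frequencies fluctuate, so even the correct hypothesis fits imperfectly. The usual remedy is a tolerance that shrinks as the sample grows. It must shrink slowly enough to admit the truth from some point on, for infinitely many possible outcomes at once. Choosing this tolerance, justifying it, and making it effective is most of the work in \cite{VC17}.

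\subsection{Preview and an example}

We dispense with the shrinking tolerance by adding up the errors. Take a coin with bias $p$ and a conjectured bias $q$. After $2^k$ tosses, fine the conjecture by the square of the difference between $q$ and the frequency of heads. If $q=p$, the expected fines form a geometric series, so the total fine is almost surely finite. Conversely, if the total is finite then the fines tend to zero, and $q$ is the limit of the frequencies. At most one $q$ can be that limit.

The learner therefore gives each conjecture a budget and keeps it until the budget is overspent. It returns to rejected conjectures with larger budgets. Eventually it holds one that it never has to give up. With infinitely many outcomes we also add the fines over the outcomes. This does no harm, since the expected fine for an outcome is at most $2^{-k}$ times its probability.

\section{The formal framework}

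\subsection{Preliminaries}

Let $\N$ denote the natural numbers. The data form a sequence $x=x_1,x_2,\ldots$ of elements of a set $L\subseteq\N$, finite or infinite. A probability mass function on $L$ is regarded as a function on $\N$ that vanishes outside $L$. The notions of computable function and of c.e.\ and co-c.e.\ set are those of \cite{VC17}, and are recalled in Appendix~\ref{app.comp}.

\begin{definition}
A \emph{learner} is a total computable map from finite sequences of natural numbers to programs. It \emph{converges to $e$ on $x$} if it maps $x_1,\ldots,x_n$ to $e$ for all but finitely many $n$.
\end{definition}

Thus the final guess of a convergent learner is a finite program, reached in finite time from finitely many data. The learner need not know when it has reached it.

\subsection{Related work}

Cover \cite{Co73} identifies a mean from a countable list, using a shrinking tolerance obtained from the law of the iterated logarithm. Leshem \cite{Le26} gives a computable version, with rational tolerances and a numerical precision matched to them. Angluin \cite{An88} treats uniformly computable lists of probability mass functions. As described in \cite{VC17}, her tools are the law of the iterated logarithm and the Kolmogorov--Smirnov test. Barron and Cover \cite{BC91} select from a countable list by minimum description length. This involves comparing the likelihood of the target with those of infinitely many rivals, and their setting does not require the learner to be an algorithm.

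The proof of the i.i.d.\ theorem in \cite{VC17} uses the strong law of large numbers, an almost sure bound $\sqrt{(\ln n)/n}$ on the fluctuations, and a truncation of each candidate's support that depends on $n$. It then shows that false candidates eventually fall outside the tolerance. One could obtain a fluctuation bound from an elementary tail inequality and the Borel--Cantelli lemma, but the tolerance and the steps built on it would remain.

Another route passes through algorithmic randomness. One first identifies a measure for which the data are typical, as in the second theorem of \cite{VC17}. Barmpalias and Stephan \cite{BS17} do this concisely by minimizing index plus randomness deficiency. To deduce the i.i.d.\ theorem one must also know that almost every sequence is typical, and that distinct computable i.i.d.\ measures share no typical sequence; see \cite[Section 1.3]{BFMS18}. That deduction is short because these two results contain the probabilistic work. Bienvenu, Figueira, Monin and Shen \cite{BFMS18} also show that some restriction on the class is necessary: not even all computable coins can be identified by one learner.

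Our proof uses none of these results, but its ingredients have a history. The search is Gold's identification by enumeration \cite{Go67}, with the growing budget that Vit\'anyi and Chater use for measures. Summing variances along a geometric subsequence is a familiar step in proofs of the strong law, such as \cite{Et81}. Bounding the expected total of squared errors is the method of Solomonoff's prediction theorem \cite{So78}. A nonnegative score with finite mean that can be approximated from below is an integral test of randomness \cite[Chapter 4]{LV08}. Our contribution is the choice of the score \eqref{eq.score}, whose finiteness alone singles out the target. We know of no earlier proof of the theorem along these lines.

\subsection{Results}

Section~\ref{sect.iid} states the main theorem, which is Theorem~1 of \cite{VC17}, and its extension to Markov chains. Section~\ref{sect.meas} states the theorem on measures. There the known argument is already short, and we include it only because it uses the same search. Section~\ref{sect.pred} comments on prediction. The proofs are in Appendix~\ref{app.proofs}. The complete proof of the main theorem consists of Lemma~\ref{lem.search} and the three steps that follow it.

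\section{Computable Probability Mass Functions and I.I.D.\ Data}\label{sect.iid}

\begin{theorem}\label{th.iid}
\textsc{Identification from I.I.D.\ Data.}
Let $E$ be a c.e.\ or co-c.e.\ set of programs such that each $e\in E$ computes a probability mass function $q_e$. There is a learner with the following property. If $p\in\{q_e:e\in E\}$ and the data are drawn i.i.d.\ according to $p$, then almost surely the learner converges to some $e\in E$ with $q_e=p$.
\end{theorem}

The idea is as follows. Let $f_k(a)$ be the fraction of the first $2^k$ data that equal $a$. Give a probability mass function $q$ the \emph{score}
\begin{equation}\label{eq.score}
S(q)=\sum_{k\ge1}\ \sum_{a\in\N}\bigl(q(a)-f_k(a)\bigr)^2 .
\end{equation}
Almost surely $p$ is the only $q$ with finite score. Since the terms are nonnegative, a score that exceeds a budget is seen to do so after finitely many terms. So the learner never needs to estimate the rest of the series.

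\subsection{Markov chains}

Consider a time-homogeneous Markov chain with a finite or infinite state space $T\subseteq\N$. We describe it by its transition matrix, extended by zeros to $\N\times\N$. As in \cite{VC17}, an \emph{ergodic} chain has exactly one stationary distribution, and that distribution is positive on all of $T$.

\begin{corollary}\label{cor.markov}
\textsc{Identification from a Run of a Markov Chain.}
Let $E$ be a c.e.\ or co-c.e.\ set of programs, each computing the transition matrix of an ergodic chain. There is a learner that, on a run of any of these chains from any initial state, almost surely converges to a program in $E$ for that chain.
\end{corollary}

The states that follow the successive visits to a fixed state are i.i.d. Hence we can score each row of the matrix by \eqref{eq.score} and take a weighted sum. No mixing rate is needed, nor a program for the stationary distribution.

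\section{Computable Measures}\label{sect.meas}

With arbitrary dependence, different measures can explain one sequence equally well. The goal is then to find some measure for which the sequence is typical (Definition~\ref{def.typ} in Appendix~\ref{app.meas}).

\begin{theorem}\label{th.meas}
\textsc{Identification from a Typical Sequence.}
Let $E$ be a c.e.\ or co-c.e.\ set of programs such that each $e\in E$ computes a measure $\mu_e$. There is a learner that, on every sequence $x$ typical for at least one of these measures, converges to some $e\in E$ such that $x$ is typical for $\mu_e$.
\end{theorem}

Here the score is the randomness deficiency, as in \cite{VC17,BS17}.

\section{Prediction}\label{sect.pred}

In Theorem~\ref{th.iid} and Corollary~\ref{cor.markov}, the final program almost surely computes the true conditional distribution of the next datum. Theorem~\ref{th.meas} gives no such guarantee, since measures with a common typical sequence may disagree about the next symbol; an example is given in \cite{VC17}.

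\section{Conclusion}

The i.i.d.\ identification theorem follows from a search by enumeration and two elementary facts: a frequency among $n$ draws has variance at most $p(a)/n$, and the terms of a convergent series tend to zero. The proof invokes no limit law, tail inequality, likelihood ratio or Kolmogorov complexity, and it has no tolerance or truncation point to choose. The same search serves for independent, Markovian and general data, with only the score changed.

\appendix

\section{Computability}\label{app.comp}

Programs are identified with natural numbers. A program \emph{computes} a real-valued function $q$ if, on every argument $a$ and rational $\epsilon>0$, it halts with a rational within $\epsilon$ of $q(a)$. A set is \emph{computably enumerable} (c.e.) if an algorithm lists its members, and \emph{co-c.e.} if an algorithm lists the members of its complement. A procedure \emph{semidecides} a statement if it halts when the statement is true and runs forever otherwise. Procedures may read the data $x_1,x_2,\ldots$ in order, at most one item per step.

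\section{Measures and Kolmogorov Complexity}\label{app.meas}

This appendix is needed only for Theorem~\ref{th.meas}. A \emph{measure} is a nonnegative function $\mu$ on finite sequences over $L$ that has value $1$ on the empty sequence and satisfies $\mu(w)=\sum_{a\in L}\mu(wa)$. Fix an optimal universal prefix machine $U$. The \emph{prefix complexity} $K(w)$ is the least length $|z|$ of a binary string $z$ with $U(z)=w$. We use the definition of typicality in \cite{VC17}, which is the complexity form of Martin-L\"of randomness \cite{Ma66,LV08}.

\begin{definition}\label{def.typ}
A sequence $x$ is \emph{typical} for a computable measure $\mu$ if its \emph{deficiency}
\[
D(\mu,x)=\sup_n\Bigl\{\log_2\frac{1}{\mu(x_1\ldots x_n)}-K(x_1\ldots x_n)\Bigr\}
\]
is finite. Here $\log_2(1/0)=\infty$.
\end{definition}

\section{Proofs of the Theorems}\label{app.proofs}

\begin{lemma}\label{lem.search}
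Let $E$ be c.e.\ or co-c.e. Suppose each $e\in E$ has a score $s(e,x)$, real or $+\infty$, on each data sequence $x$, and that one procedure semidecides $s(e,x)>c$ for all $e\in E$ and integers $c$. Then there is a learner that converges to a member of $E$ with finite score, on every $x$ for which such a member exists.
\end{lemma}

\begin{proof}
We may assume $E$ is nonempty. Let $e_1,e_2,\ldots$ be a computable list of $E$, repetitions allowed, if $E$ is c.e., and of all programs otherwise. Either way we can semidecide $e_j\notin E$: in the first case it is never true. Run the following algorithm, with the two semidecision procedures in parallel.
\begin{tabbing}
\qquad\=\qquad\=\qquad\=\kill
\>\textbf{for} $c:=1,2,\ldots$\\
\>\>\textbf{for} $j:=1,\ldots,c$\\
\>\>\>guess $e_j$, and \textbf{wait} until $e_j\notin E$ or $s(e_j,x)>c$ is confirmed.
\end{tabbing}
The wait at $(c,j)$ is endless exactly when $e_j\in E$ and $s(e_j,x)\le c$. If some member of $E$ has finite score, the loops contain such a pair. The algorithm reaches the first one and keeps that guess forever. On input $x_1,\ldots,x_n$, the learner simulates $n$ steps and outputs the latest guess, or $e_1$ if there is none yet.
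\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.iid}]
Give $e\in E$ the score $S(q_e)$ of \eqref{eq.score}.

\emph{Step 1: Almost surely $p$ has finite score.} The frequency $f_k(a)$ is the average of $2^k$ independent indicators with mean $p(a)$, so it has mean $p(a)$ and variance $p(a)(1-p(a))/2^k$. Taking expectations term by term in a nonnegative series,
\begin{equation}\label{eq.mean}
\Ex\,S(p)\le\sum_{k\ge1}\ \sum_{a\in\N}\frac{p(a)}{2^k}=1 .
\end{equation}
Hence $S(p)<\infty$ almost surely.

\emph{Step 2: On any data, at most one $q$ has finite score.} The terms of a convergent series tend to zero. So $S(q)<\infty$ forces $q(a)=\lim_k f_k(a)$ for every $a$, which determines $q$.

\emph{Step 3: We can semidecide $S(q_e)>c$.} For $m=1,2,\ldots$, compute a rational $r_m$ within $1/m$ of the sum of the finitely many terms with $k,a\le m$, and halt if $r_m-1/m>c$. This is correct because $r_m-1/m$ never exceeds $S(q_e)$ and tends to $S(q_e)$.

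By Steps 1 and 3, the learner of Lemma~\ref{lem.search} almost surely converges to an $e\in E$ with $S(q_e)<\infty$. By Steps 1 and 2, almost surely $q_e=p$.
\end{proof}

The next two remarks cover variants of the statement and are not part of the proof.

\begin{remark}
Whenever $S(p)<\infty$, the learner converges to the first program on its list that belongs to $E$ and computes $p$, since all such programs have the same score. By Step 3 and \eqref{eq.mean}, the events $S(p)>2^m$ are uniformly effectively open and have probability at most $2^{-m}$. They thus form a Martin-L\"of test. So the learner succeeds on every Martin-L\"of random sequence for the i.i.d.\ measure of $p$, which is the form of the theorem quoted for coins in \cite[Theorem 3]{BFMS18}.
\end{remark}

\begin{remark}
Suppose the programs in $E$ compute probability mass functions on an arbitrary set $L$, with no promise about arguments outside $L$. Then restrict \eqref{eq.score} to those $a$ that occur in the data, and in Step 3 use $k\le m$ and $a\in\{x_1,\ldots,x_m\}$. Step 1 still holds. Almost surely every $a$ with $p(a)>0$ occurs, so by the argument of Step 2 a candidate with finite score agrees with $p$ on the support of $p$. Both have total mass $1$, so they are equal.
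\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor.markov}]
We use the strong Markov property and three textbook facts about countable chains \cite[Chapter 5]{Du19}: a state with positive stationary mass is recurrent; the recurrent states split into closed irreducible classes; and an irreducible recurrent chain almost surely visits each state infinitely often. In an ergodic chain all states are therefore recurrent. Conditioning the stationary distribution on any one class gives a stationary distribution, so by uniqueness there is only one class.

Let $f_{i,k}(a)$ be the fraction of the first $2^k$ visits to $i$ that are followed by $a$. Give a transition matrix $R$ the score
\[
S'(R)=\sum_{i,k,a}2^{-i}\bigl(R(i,a)-f_{i,k}(a)\bigr)^2,
\]
summed over all $i,a\in\N$ and $k\ge1$ such that $i$ occurs at least $2^k$ times in $x$. We semidecide $S'(R)>c$ as in Step 3, using at stage $m$ the terms with $i,k,a\le m$ whose $2^k$ transitions have been observed in $x_1,\ldots,x_m$.

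Let the true chain have matrix $Q$ and state space $T$. Almost surely each $i\in T$ is visited infinitely often. By the strong Markov property, the states following these visits are i.i.d.\ with law $Q(i,\cdot)$. So \eqref{eq.mean} gives $\Ex\,S'(Q)\le\sum_{i\in T}2^{-i}\le2$. Almost surely, then, $S'(Q)<\infty$, and the learner of Lemma~\ref{lem.search} converges to a program in $E$ for a matrix $R$ with $S'(R)<\infty$. By Step 2, $R(i,\cdot)=Q(i,\cdot)$ for all $i\in T$. Thus $T$ is a nonempty closed set of states of $R$. Since $R$ is irreducible, $T$ is its whole state space, and $R=Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.meas}]
We have $D(\mu_e,x)>c$ if and only if there are $n$ and $z$ with
\[
U(z)=x_1\ldots x_n\qquad\text{and}\qquad \mu_e(x_1\ldots x_n)<2^{-c-|z|}.
\]
For $e\in E$ we semidecide this by searching over $n$, $z$, the running time of $U$, and the precision to which $\mu_e$ is computed. Apply Lemma~\ref{lem.search} with $s(e,x)=D(\mu_e,x)$.
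\end{proof}

\end{document}
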